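# Continuity and jumps of large deviation rates for $U$-quantiles and $U$-empiricals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large deviation limit theorem of Serfling and Wang (1998) for functionals of $U$-empirical df's assumes that the rate is continuous from the right. This paper determines when that assumption holds automatically for $U$-quantiles. Among symmetric kernels of degree $m$ with continuous df, the upper tail rate of the $p$th $U$-quantile is always continuous if and only if $m=1$, or $m=2$ and $1/p$ is not an integer. For $m=2$ and $p=1/k$, every nondecreasing left-continuous function that vanishes near $-\infty$ and tends to $\infty$ is such a rate. For $m\ge3$ and every $p$, the same holds after truncation at a level $L$. This level is an arbitrary finite number if $m\ge4$, and some positive number depending on $p$ if $m=3$. For $m\ge4$ we also construct a kernel with uniform df whose law is stochastically maximal over a prescribed Kullback-Leibler ball. In these degrees, the rates of trimmed $U$-statistics and of one-sided Kolmogorov-Smirnov statistics can therefore have arbitrarily large jumps.

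*AMS subject classifications.* 60F10, 62E20, 05C65.

*Key words and phrases.* Large deviations, $U$-quantiles, $U$-empirical measures, trimmed $U$-statistics, Kolmogorov-Smirnov statistics, Turán densities, hypergraph Lagrangians.

## 1 Introduction

For i.i.d. observations with a continuous df, the probability that a sample quantile exceeds $t$ is a binomial tail, and its exponential rate is a continuous function of $t$. Such continuity makes the rate insensitive to small changes of threshold, and it is assumed in the usual computation of Bahadur slopes [1]. Groeneboom, Oosterhoff, and Ruymgaart (1979) took right continuity of the rate as the hypothesis of a general theorem on functionals of the empirical df. Serfling and Wang (1998), building on Eichelsbacher and Löwe (1995), carried that theorem over to $U$- and $V$-empirical df's.

The purpose of the present paper is to find how far the hypothesis can be removed in this wider setting. The underlying large deviation principles have since been strengthened by Eichelsbacher and Schmock (2002). Continuity of the rate is known near the null value under nondegeneracy conditions, from Nikitin and Ponikarov (1999) for bounded $U$-statistics and from Nikitin (2010) for $U$-empirical Kolmogorov-Smirnov statistics. We treat all levels, without nondegeneracy assumptions, and find that the answer is governed by extremal problems for graphs and hypergraphs.

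We now fix the setting. Let $X_1,X_2,\ldots$ be independent with law $P$ on a separable metric space $S$, and let $h:S^m\to\mathbb R$ be measurable and symmetric. For a probability measure $Q$ on $S$, put $H_Q=Q^m\circ h^{-1}$, and let $K(Q,P)$ be the Kullback-Leibler information number. We use the same letter for a law on $\mathbb R$ and its df. The $U$-empirical $\hat H_n$ gives equal mass to the values $h(X_{i_1},\ldots,X_{i_m})$ with distinct indices in $\{1,\ldots,n\}$. The $V$-empirical $\tilde H_n$ allows repeated indices. The $\tau$ topology is that of setwise convergence.

The *rate* of a functional $T$ is
$$\lambda_T(t)=\inf\{K(Q,P):T(H_Q)\ge t\},\qquad \inf\emptyset=\infty .$$
Theorem 3.2 of [18] states that if $T$ is $\tau$-continuous and $\lambda_T$ is continuous from the right at $r$, then
$$\lim_{n\to\infty}n^{-1}\log\Pr\big(T(\hat H_n)\ge r+a_n\big)=-\lambda_T(r)\quad\text{for every sequence }a_n\to0. \tag{1}$$

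Our main concern is with $U$-quantiles, from which the generalized $L$-statistics of [17] are built. Throughout, $0<p<1$ and $q=1-p$. We put
$$T_p(H)=\sup\{t:H[t,\infty)\ge q\},\qquad \lambda_p(t)=\lambda_{T_p}(t)=\inf\{K(Q,P):Q^m(h\ge t)\ge q\}.$$
The functional $T_p$ is not $\tau$-continuous, but the sets $\{T_p\ge t\}=\{H:H[t,\infty)\ge q\}$ are $\tau$-closed. Atoms of $H_P$ produce jumps of $\lambda_p$ even when $m=1$, so we exclude them.

**Definition 1.1** A *model* of degree $m$ is a triple $(S,P,h)$ as above with $H_P$ continuous. The pair $(m,p)$ is *regular* if $m=1$, or if $m=2$ and $1/p$ is not an integer. Otherwise it is *exceptional*. A function $\phi:\mathbb R\to[0,\infty]$ is *admissible* if it is nondecreasing and left-continuous, vanishes near $-\infty$, and tends to $\infty$ at $+\infty$.

In Section 3 we show (Theorem 3.1) that for regular pairs $\lambda_p$ is continuous and (1) holds, in every model and at every level. For exceptional pairs both can fail on any prescribed countable subset of $(0,1)$. Theorem 3.2 identifies all possible rates for $m\le2$, and all possible rates up to a truncation for $m\ge3$.

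The exceptional orders in degree two include the median and the first quartile, which are the orders used by the estimators of [10], [2], and [16]. For these orders, continuity must be checked kernel by kernel. Example 3.1 shows that it can fail for the median interpoint distance in the plane.

Corollary 3.1 and Theorem 3.3 concern $\tau$-continuous functionals. The latter applies, for $m\ge4$, to the trimmed $U$-statistics of [18] and to one-sided versions of its Kolmogorov-Smirnov statistics.

In Section 2 we study the source of the jumps, namely local maxima of $Q\mapsto Q^m(G)$ for symmetric sets $G$. For $m=2$ their values in $(0,1)$ are the Turán densities $1-1/k$, as in the theorem of Motzkin and Straus (1965). For $m\ge3$, global maxima (hypergraph Lagrangians) have been much studied. They avoid $(0,m!/m^m)$ (Erdős (1964)), they need not be well ordered (Frankl and Rödl (1984)), and their closure contains an interval (Liu and Pikhurko (2026)). We need maxima that are attained, but only over a Kullback-Leibler ball. We show that these take every value in $(0,1)$ as soon as $m\ge3$ (Theorems 2.1 and 2.2).

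## 2 Preliminary results, including local maxima of product measures

### 2.1 Preliminary lemmas

We use without comment the chain rule for $K$, its decrease under passage to marginals, and Pinsker's inequality. We also use the bound $K(Q,P)\ge Q(A)\log(1/P(A))-\log2$, in which the last term may be omitted if $Q(A)=1$.

The first lemma is taken from [18, Thm. 3.1(ii), and Lemma 3.2 with its proof]. Measurability refers to the $\sigma$-field generated by the maps $H\mapsto H(B)$, $B$ Borel.

**Lemma 2.1** (a) *For a measurable set $A$ of laws on $\mathbb R$, put $J(A)=\inf\{K(Q,P):H_Q\in A\}$. If $A$ is $\tau$-closed, then $\limsup n^{-1}\log\Pr(\hat H_n\in A)\le-J(A)$. If $A$ is $\tau$-open, then $\liminf n^{-1}\log\Pr(\hat H_n\in A)\ge-J(A)$. The same bounds hold for $\tilde H_n$.*

(b) *If $K(Q_j,P)\le c<\infty$ for all $j$, then a subsequence of $Q_j^m$ converges setwise to $Q^m$ for some $Q$ with $K(Q,P)\le c$.*

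**Lemma 2.2** (a) *The function $\lambda_p$ is admissible.*

(b) *Let the sets $\{T\ge t\}$ be measurable and $\tau$-closed. If $\lambda_T(r+)>\lambda_T(r)$, then (1) fails at $r$.*

**Proof.** (a) Clearly $\lambda_p$ is nondecreasing and vanishes for $t\le T_p(H_P)$. Suppose that $t_j\uparrow t\le\infty$ and $\lambda_p(t_j)<c<\infty$ for all $j$. Choose $Q_j$ with $K(Q_j,P)<c$ and $Q_j^m(h\ge t_j)\ge q$. The limit $Q$ from Lemma 2.1(b) satisfies $Q^m(h\ge t_i)\ge q$ for every $i$. Hence $t<\infty$ and $\lambda_p(t)\le c$. This gives the two remaining properties.

(b) Fix $c$ with $\lambda_T(r)<c<\lambda_T(r+)$. By Lemma 2.1(a) there are $n_1<n_2<\cdots$ such that $\Pr(T(\hat H_n)\ge r+1/j)\le e^{-cn}$ for $n\ge n_j$. Take $a_n=1/j$ for $n_j\le n<n_{j+1}$. $\square$

The next lemma is a measurable and local form of the Motzkin-Straus theorem [13]. For local maxima in finite graphs, see [8].

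**Lemma 2.3** *Let $(m,p)$ be regular and let $G\subset S^m$ be measurable and symmetric. If $Q^m(G)\ge q$ and $K(Q,P)<c$, then some $Q'$ satisfies $Q'^m(G)>q$ and $K(Q',P)<c$.*

**Proof.** Suppose not. Then $D=S^m\setminus G$ has $Q^m(D)=p$. For bounded $g$ with $\int g\,dQ=0$, put $Q_\varepsilon=(1+\varepsilon g)Q$. With $f=dQ/dP$,
$$K(Q_\varepsilon,P)=\int(1+\varepsilon g)\log f\,dQ+\int(1+\varepsilon g)\log(1+\varepsilon g)\,dQ\to K(Q,P)\quad(\varepsilon\to0).$$
Thus $Q_\varepsilon^m(D)\ge p$ for small $|\varepsilon|$. If $m=1$, this forces $1_D$ to be $Q$-a.e. constant, which is impossible since $0<p<1$.

Let $m=2$, and let $\mathcal D$ be the self-adjoint operator on $L^2(Q)$ with kernel $1_D$. We have
$$Q_\varepsilon^2(D)=p+2\varepsilon\langle\mathcal D1,g\rangle+\varepsilon^2\langle\mathcal Dg,g\rangle .$$
Hence $\mathcal D1=p$ and $\mathcal D$ is positive semidefinite. Its kernel is nonnegative with row integrals $p$, so its eigenvalues $\rho_j$ lie in $[0,p]$. Also $\sum\rho_j^2=Q^2(D)=p$.

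Take increasing finite partitions generating the Borel $\sigma$-field, with conditional expectations $E_k$. If $e_j$ are the normalized eigenfunctions, then
$$\sum_j\rho_j\|E_ke_j\|^2=\operatorname{tr}(E_k\mathcal DE_k)=\sum_{C}\frac{Q^2(D\cap C^2)}{Q(C)}\le1,$$
where $C$ runs over the cells of positive measure. Letting $k\to\infty$ gives $\sum\rho_j\le1$. Therefore $p=\sum\rho_j^2\le p\sum\rho_j\le p$, and every nonzero eigenvalue equals $p$. Their number is then $1/p$, contrary to regularity. $\square$

Call a subset of a product probability space *elementary* if it agrees, up to a null set, with a countable union of measurable rectangles.

**Definition 2.1** Let $0<L\le\infty$. A *$(q,L)$-peak* of degree $m$ consists of a probability measure $P_0$ on a separable metric space $S_0$ and a symmetric elementary set $G\subset S_0^m$ such that
$$P_0^m(G)=q,\qquad Q^m(G)\le q\quad\text{whenever }K(Q,P_0)<L .$$

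**Remarks 2.1** (i) If $p=1/k$, the uniform law on $\{1,\ldots,k\}$ and the set $\{y_1\ne y_2\}$ form a $(q,\infty)$-peak of degree two.

(ii) Symmetry is needed in Lemma 2.3. On the same space, $Q^2(y_1<y_2)$ has the maximum value $(1-1/k)/2$. $\square$

### 2.2 Peaks of degree three

A finite design will supply a density close to $q$, and the following lemma will correct it by a real amount. Errors are absorbed into the excess probability that two points fall in the same cell, a device that also appears in [12].

Let $Y=\{0,1\}^{\mathbb N}\times[0,1)$, and let $\pi$ be the product of fair coin tossing and Lebesgue measure. For a law $\mu$ on $Y$, let $f_j$ be the density of its first $j$ digits with respect to the uniform law, and put $\chi_j(\mu)=\int(f_j-1)^2d\pi$.

**Lemma 2.4** *Let $0<\theta\le2^{-13}$. There are a set $C\subset Y^3$, symmetric in its first two coordinates and with elementary complement, and a finite functional $\Delta\ge0$, such that $\pi^3(C)=\theta$ and, for all laws $\mu,\nu$ on $Y$,*
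$$(\mu\times\mu\times\nu)(C)\ge\theta+\tfrac38\Delta(\mu)-\tfrac18\Delta(\nu)-16\theta\big(\chi_1(\mu)+\chi_1(\nu)\big). \tag{2}$$

**Proof.** We expand $\theta$ greedily, as for Egyptian fractions. Put $\rho_1=\theta$. Let $r_j$ be the least positive integer for which $\theta_j:=2^{-2j-1}/r_j<\rho_j$, and put $\rho_{j+1}=\rho_j-\theta_j$. If $r_j\ge2$, minimality gives
$$\theta_{j+1}<\rho_{j+1}\le\theta_j/(r_j-1),$$
so $r_{j+1}>r_j(r_j-1)/4$. Since $r_1>4^5$, induction gives $r_j>4^{j+4}$. Consequently
$$\sum_j\theta_j=\theta,\qquad 4^{j+2}\theta_{j+1}\le\theta_j/8. \tag{3}$$

Let $C_j$ consist of the triples $(y,y',z)$ such that

- $y$ and $y'$ have the same first $j+1$ digits;
- their real coordinates $u,u'$ satisfy $\lfloor r_ju\rfloor=\lfloor r_ju'\rfloor$;
- the first digit at which $z$ differs from $y$ is the $j$th.

These sets are disjoint, and $\pi^3(C_j)=\theta_j$. Put $C=\bigcup_jC_j$. Once $y$ and $z$ are known to differ first at digit $j$, membership in $C$ depends only on the first $j+1$ digits of the three points and on the two integer parts. So the complement of $C$ is elementary.

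Fix $j$. Let $f$ be the density of the first $j+1$ digits under $\mu$. Let $g$ be the density of the first $j$ digits under $\nu$, evaluated with the $j$th digit reversed. The Cauchy-Schwarz inequality over the $r_j$ intervals gives
$$(\mu\times\mu\times\nu)(C_j)\ge\theta_j\int gf^2\,d\pi .$$
Now
$$\int gf^2d\pi=1+2\int(g-1)(f-1)\,d\pi+\chi_{j+1}(\mu)+\int(g-1)(f-1)^2d\pi .$$
Since $g$ depends on only $j$ digits, the second term is at least $-\chi_j(\mu)-\chi_j(\nu)$. Since $|f-1|\le2^{j+1}$, the last is at least $-\frac12\chi_{j+1}(\mu)-\frac124^{j+1}\chi_j(\nu)$. Thus
$$\int gf^2d\pi\ge1+\tfrac12\chi_{j+1}(\mu)-4^{j+1}\big(\chi_j(\mu)+\chi_j(\nu)\big).$$
Put $\Delta=\sum_{j\ge1}\theta_j\chi_{j+1}$, which is finite because $\chi_{j+1}\le2^{j+1}$. Multiplying by $\theta_j$, summing, and using (3) gives (2). $\square$

**Theorem 2.1** *For every $q\in(0,1)$ there is a $(q,L)$-peak of degree three for some $L>0$.*

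**Proof.** *Parameters.* Let $\Gamma=(\mathbb Z/3\mathbb Z)^d$, $N=3^d$, and $M=2^{13}$, with $d$ large. Let $n_0$ be the even integer in $(qN^2-9M/2,\ qN^2-9M/2+2]$, and define $\theta$ by $3M\theta=n_0-qN^2+9M/2$. Then $0<\theta\le2^{-13}$. Write $n_0=a(N-3)+b$ with integers $a$ and $0\le b<N-3$. Then $b$ is even, $a/N\to q$ as $d\to\infty$, and
$$a(N-3)+b+3M(3/2-\theta)=qN^2. \tag{4}$$

Choose $A,B\subset\Gamma\setminus\{0\}$ with $|A|=a$, $|B|=b$, and $B=-B$, such that every nontrivial character $\xi$ satisfies
$$\Big|\operatorname{Re}\sum_{e\in A}\xi(e)\Big|\le N^{2/3},\qquad\Big|\sum_{e\in B}\xi(e)\Big|\le N^{2/3}. \tag{5}$$
A uniformly random choice works for large $d$, with $B$ sampled as $b/2$ pairs $\{\pm e\}$. Indeed, both sums have mean of modulus at most $1$. By Hoeffding's inequality for sampling without replacement [11], each of the $2(N-1)$ bounds fails with probability $O(e^{-cN^{1/3}})$ for some $c>0$.

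Finally, fix disjoint sets $E_0,E_1\subset\Gamma\setminus\{0\}$ of size $M$, and take $C$ from Lemma 2.4.

*The set $G$.* Let $S_0=\Gamma\times Y$, and let $P_0$ be the product of the uniform law and $\pi$. Call the first coordinate of a point its type. The set $G$ consists of the following triples, in any order.

1. Triples with distinct types $i,j,k$ such that either $i+j+k\in A$, or $i+j+k=0$ and $j-i\in B$. This condition is symmetric, since $i+j+k=0$ implies $j-i=k-j=i-k$.
2. Triples $(i,y),(i,y'),(i+e,z)$ such that either $e\in E_0$ and $y,y'$ have different first digits, or $e\in E_1$ and $(y,y',z)\notin C$.

This set is symmetric and elementary.

*Changing the law of the types.* Let $W(i,j,k)$ be the conditional $P_0^3$-probability of $G$ given the types, and put $\Phi(x)=\sum W(i,j,k)x_ix_jx_k$. Let $w_e$ equal $1/2$ on $E_0$, $1-\theta$ on $E_1$, and $0$ elsewhere, and put $\bar w=\sum w_e=M(3/2-\theta)$. Direct counting gives $\sum_kW(i,j,k)=\gamma(j-i)$, where
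$$\gamma(e)=a-(a-\bar w)1_{\{e=0\}}-1_A(e)-1_A(-e)+1_B(e)+w_e+w_{-e}.$$
By (4), $\sum_e\gamma(e)=qN^2$. So for a probability vector $x_i=1/N+\delta_i$,
$$\Phi(x)=q+\frac3N\sum_{i,j}\gamma(j-i)\delta_i\delta_j+O(\|\delta\|^3).$$
By (5), the eigenvalues of the symmetric matrix $(\gamma(j-i))$ at nontrivial characters are at most $-a+3N^{2/3}+3\bar w$. Fix $d$ so large that this is negative. Then $\Phi(x)\le q$ for all $x$ near the uniform vector.

*Changing the conditional laws.* Let $Q$ have type marginal $x$ and conditional laws $\mu_i$. Two independent points with law $\mu_i$ have different first digits with probability $(1-\chi_1(\mu_i))/2$. Hence
$$\Phi(x)-Q^3(G)=\frac32\sum_i\sum_{e\in E_0}x_i^2x_{i+e}\chi_1(\mu_i)+3\sum_i\sum_{e\in E_1}x_i^2x_{i+e}\big[(\mu_i\times\mu_i\times\mu_{i+e})(C)-\theta\big].$$
For $x$ near the uniform vector, all products $x_i^2x_k$ lie in an interval $[\kappa,2\kappa]$ with $\kappa>0$. By (2), the right side is then at least
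$$3\kappa M\sum_i\Big[\big(\tfrac12-64\theta\big)\chi_1(\mu_i)+\big(\tfrac38-\tfrac28\big)\Delta(\mu_i)\Big]\ge0 .$$
Thus $Q^3(G)\le q$ whenever $x$ is near the uniform vector. By Pinsker's inequality, this is so when $K(Q,P_0)$ is small. $\square$

### 2.3 Nested peaks of degree at least four

From degree four on, we obtain every finite radius and all densities at once. Write $\pi_Y$ for the uniform law on a finite set $Y$, and $\|\cdot\|$ for the Euclidean norm. The next proof starts from the usual union bound for the discrepancy of a random array (cf. [6]).

**Lemma 2.5** *For $\varepsilon>0$ and $L'<\infty$, there are a finite set $Y$ with $|Y|\ge2$ and a map $\sigma:Y^4\to\{-1,1\}$ such that*
$$\Big|\int\sigma\,d(\mu_1\times\cdots\times\mu_4)\Big|\le\varepsilon\max_i\|\mu_i-\pi_Y\|^2\quad\text{whenever all }K(\mu_i,\pi_Y)\le L' .$$
*In particular, $\sigma$ has mean zero under $\pi_Y^4$.*

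**Proof.** Let $r\ge2$, and choose independent fair signs $\sigma_0(u)$, $u\in\{1,\ldots,r\}^4$. There are at most $r^{4k}$ quadruples of nonempty sets $A_1,\ldots,A_4$ whose largest member has size $k$. For each, the sum of $\sigma_0$ over $\prod A_i$ exceeds $(12k\prod|A_i|\log r)^{1/2}$ in modulus with probability at most $2r^{-6k}$. Since $\sum_{k\ge1}2r^{-2k}<1$, we can fix $\sigma_0$ so that, for all $A_i$,
$$\Big|\sum_{u\in\prod A_i}\sigma_0(u)\Big|\le(12\log r)^{1/2}\sum_i|A_i|\prod_{j\ne i}|A_j|^{1/2}. \tag{6}$$

Let $Y=\{-1,1\}\times\{1,\ldots,r\}$, and let $\sigma=b_1b_2b_3b_4\,\sigma_0(u_1,\ldots,u_4)$ at the points $(b_i,u_i)$. The integral in the lemma equals $\sum_u\sigma_0(u)\prod_i\alpha_i(u_i)$, where $\alpha_i(u)=\mu_i(1,u)-\mu_i(-1,u)$. Put $\delta=\max\|\alpha_i\|$, so that $\delta^2\le2\max\|\mu_i-\pi_Y\|^2$.

Let $N_i(s)=\#\{u:|\alpha_i(u)|>s\}$. Then $\int_0^\infty N_i\le1$ and $N_i(s)=0$ for $s\ge\delta$. Also
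$$N_i(s)\le\min(s^{-1},\delta^2s^{-2})\le\delta^{5/3}s^{-11/6},$$
so $\int_0^\infty N_i^{1/2}\le12\,\delta^{11/12}$. Insert $\alpha_i=\int_0^\infty(1_{\{\alpha_i>s\}}-1_{\{\alpha_i<-s\}})\,ds$ and apply (6). The integral is then bounded by an absolute constant times $(\log r)^{1/2}\delta^{11/4}$.

Finally, the set $\{y:\mu_i(y)>r^{-1/2}\}$ has $\pi_Y$-measure at most $r^{-1/2}$, and hence $\mu_i$-measure at most $2(L'+1)/\log r$. Therefore
$$\|\mu_i-\pi_Y\|\le\|\mu_i\|\le2(L'+1)/\log r+r^{-1/4}.$$
So $(\log r)^{1/2}\delta^{3/4}\to0$ uniformly in the $\mu_i$, and any large $r$ will do. $\square$

**Theorem 2.2** *Let $m\ge4$ and $0<L<\infty$. There are a law $P$ on a compact metric space $S$ and symmetric elementary sets $G_t\subset S^m$, decreasing in $t\in(0,1)$, such that for all $t$*
$$P^m(G_t)=1-t,\qquad Q^m(G_t)\le1-t\quad\text{whenever }K(Q,P)\le L .$$

**Proof.** We start from the constant function $1-t$ and round it to an indicator in infinitely many steps, preserving the inequality at each step.

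For $w\in[0,1]$, put $w^*=\min(w,1-w)$. For a finite set $V$, a map $W:V^m\times(0,1)\to[0,1]$, and a probability vector $x$ on $V$, write
$$W[x,t]=\sum_{\mathbf v\in V^m}x_{v_1}\cdots x_{v_m}W(\mathbf v,t).$$
Call $(V,W)$ a *stage* if $W$ is symmetric in $\mathbf v$ and nonincreasing in $t$, and there are constants $b,B,c>0$ such that for all $t$:

(S1) $W(\mathbf v,t)^*\le Bt^*$ for all $\mathbf v$, and $W(\mathbf v,t)^*\ge bt^*$ when $v_1=\cdots=v_m$;

(S2) $W[\pi_V,t]=1-t$, and $W[x,t]\le1-t-ct^*\|x-\pi_V\|^2$ whenever $K(x,\pi_V)\le L$.

A single point with $W=1-t$ is a stage.

*Refining a stage.* Order $V$ and put $N=|V|$. Choose $\gamma\in(0,1/(2N)]$ and $\varepsilon>0$ with
$$B\varepsilon\le\tfrac14b(2N)^{-m},\qquad B(mN\gamma+\varepsilon)\le c/(8N^2). \tag{7}$$
Take $Y$ and $\sigma$ from Lemma 2.5 with $L'=L/\gamma$, and put $V'=V\times Y$. At the points $(v_1,y_1),\ldots,(v_m,y_m)$ define
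$$W'=W(\mathbf v,t)+s\,W(\mathbf v,t)^*,$$
where $s$, which does not depend on $t$, is as follows.

- If the $v_i$ are distinct, relabel the points so that $v_1<\cdots<v_m$, and put $s=\sigma(y_1,\ldots,y_4)$.
- If the $v_i$ are all equal, put $s=-\frac12\binom m2^{-1}\sum_{i<j}\big(1_{\{y_i=y_j\}}-|Y|^{-1}\big)$.
- Otherwise put $s=0$.

For $|s|\le1$, the map $w\mapsto w'=w+sw^*$ is nondecreasing from $[0,1]$ to itself, and $(1-|s|)w^*\le(w')^*\le2w^*$. So $W'$ is symmetric, nonincreasing in $t$, and satisfies (S1) with constants $b/2$ and $2B$.

To check (S2), let $x'$ have marginal $x$ on $V$ and conditional laws $\mu_v$, with $\mu_v=\pi_Y$ if $x_v=0$. Put $D_v=\|\mu_v-\pi_Y\|^2\le1$. Then
$$W'[x',t]=W[x,t]-\frac12\sum_vx_v^m\,W((v,\ldots,v),t)^*D_v+R, \tag{8}$$
where
$$R=m!\sum_{v_1<\cdots<v_m}x_{v_1}\cdots x_{v_m}W(\mathbf v,t)^*\int\sigma\,d(\mu_{v_1}\times\cdots\times\mu_{v_4}).$$
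In particular $W'[\pi_{V'},t]=1-t$. Now suppose that
$$K(x',\pi_{V'})=K(x,\pi_V)+\sum_vx_vK(\mu_v,\pi_Y)\le L.$$
Then (S2) applies to $x$, and $K(\mu_v,\pi_Y)\le L'$ whenever $x_v\ge\gamma$.

If all $x_v\ge1/(2N)$, Lemma 2.5 gives $|R|\le B\varepsilon t^*\sum_vD_v$. By (7) and (8),
$$W'[x',t]\le1-t-t^*\Big(c\|x-\pi_V\|^2+\tfrac14b(2N)^{-m}\sum_vD_v\Big).$$
This suffices, because $\|x'-\pi_{V'}\|^2=\sum_vx_v^2D_v+|Y|^{-1}\|x-\pi_V\|^2$.

If some $x_v<1/(2N)$, then $W[x,t]\le1-t-ct^*/(4N^2)$. The terms of $R$ in which some $x_{v_i}<\gamma$ have total weight at most $mN\gamma$. In the other terms, the integral has modulus at most $\varepsilon$. So $|R|\le Bt^*(mN\gamma+\varepsilon)$, and
$$W'[x',t]\le1-t-ct^*/(8N^2).$$
This suffices too, because $\|x'-\pi_{V'}\|^2\le1$. Thus $(V',W')$ is a stage.

*Passing to the limit.* Iteration gives stages $(Y_1\times\cdots\times Y_k,W_k)$. Let $S=\prod_kY_k$, let $P$ be the product of the uniform laws, and view $W_k(\cdot,t)$ as a function on $S^m$.

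Fix $t$. Once $W_k$ equals $0$ or $1$ at a point, it keeps that value. Suppose that the $m$ arguments have distinct projections on the first $k$ factors. Given these projections, the next $s$ is a fair sign, so $W_{k+1}\in\{0,1\}$ with conditional probability at least $1/2$. Almost surely the projections are distinct for all large $k$. Hence $W_k(\cdot,t)\to1_{G_t}$ almost surely under $P^m$, where
$$G_t=\bigcup_k\{W_k(\cdot,t)=1\}.$$
These sets are symmetric, elementary, and decreasing in $t$. If $K(Q,P)\le L$, then $Q^m\ll P^m$, and (S2) applies to the marginal of $Q$ at every stage. Bounded convergence completes the proof. $\square$

## 3 Rates for $U$-quantiles and related statistical functionals

A peak gives one jump. The next lemma turns a peak into a model with a prescribed rate. The df is made continuous by adding noise that takes arbitrarily small values on every rectangle of positive measure, so that the noise leaves the rate unchanged.

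**Lemma 3.1** *Suppose that a $(q,L)$-peak of degree $m\ge2$ exists, and let $\phi$ be admissible. Then there is a model of degree $m$ in which $H_P$ has a density bounded by $1$, $\min(\lambda_p,qL)=\min(\phi,qL)$, and*
$$\lim_{n\to\infty}n^{-1}\log\Pr\big(T_p(\hat H_n)\ge t\big)=-\phi(t) \tag{9}$$
*whenever $\phi(t)<qL$.*

**Proof.** Let $(S_0,P_0,G)$ be the peak. By translation we may assume $\phi(0)=0$. For $u\ge0$ put $g(u)=\max\{t\ge0:\phi(t)\le u\}$. By admissibility $g$ is finite, and for $t\ge0$ we have $g(u)\ge t$ if and only if $u\ge\phi(t)$.

On the circle $\mathbb T=[0,1)$ with Lebesgue measure $|\cdot|$, choose dense open sets $\mathbb T=O_0\supset O_1\supset\cdots$ with $|O_j|\to0$. Put
$$\zeta(v)=|O_{j+1}|+\big|(O_j\setminus O_{j+1})\cap[0,v]\big|,\qquad v\in O_j\setminus O_{j+1},$$
and $\zeta=0$ on $\bigcap O_j$. Then $\zeta$ is uniformly distributed on $[0,1]$. Also $\zeta\le|O_j|$ on $O_j$, so for each $\delta>0$ the set $\{\zeta<\delta\}$ has positive measure in every interval.

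Let $S=S_0\times[0,\infty)\times\mathbb T$, and let $P$ be the product of $P_0$, the standard exponential law, and Lebesgue measure. At the points $(y_i,u_i,v_i)$, put $\eta=\zeta(v_1+\cdots+v_m)$ and
$$h=\begin{cases}\min_ig(u_i)+\eta,&\mathbf y\in G,\\ -\eta,&\mathbf y\notin G.\end{cases}$$
Under $P^m$, $\eta$ is uniform and independent of $(\mathbf y,\mathbf u)$. So $H_P$ has a density bounded by $1$.

If $\phi(t)<\infty$, the law $Q=P(\,\cdot\mid u\ge\phi(t))$ has $K(Q,P)=\phi(t)$ and $Q^m(h\ge t)\ge q$. Thus $\lambda_p\le\phi$.

For the converse, let $t>0$, $Q^m(h\ge t)\ge q$, and $K(Q,P)<qL$. We have $\{h\ge t\}\subset\{\mathbf y\in G\}$, and the peak property gives $Q^m(\mathbf y\in G)\le q$. Hence $Q^m(\mathbf y\in G)=q$, and $h\ge t$ holds $Q^m$-a.e. on $\{\mathbf y\in G\}$.

We claim that $\min_ig(u_i)\ge t$ also holds $Q^m$-a.e. on this set. Otherwise, since $G$ is elementary, there are $\delta>0$ and a rectangle of positive $Q^m$-measure on which, almost everywhere, $\mathbf y\in G$ and $\min_ig(u_i)\le t-\delta$. Conditionally on this rectangle, the $v_i$ are independent and have densities $f_i$. The density of their sum is at least the convolution of the functions $\min(f_i,1)$. As in Steinhaus's theorem, this convolution is continuous because $m\ge2$, and so it is positive on some interval. Hence $\eta<\delta$, and therefore $h<t$, with positive conditional probability. This contradiction proves the claim.

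Let $w=Q(u\ge\phi(t))$. By the claim, $w^m\ge q$, and in particular $\phi(t)<\infty$. Let $Q'$ be the law of $y$ under $Q$ given $u\ge\phi(t)$. The claim gives $q=w^mQ'^m(G)$. Moreover,
$$K(Q',P_0)\le K(Q,P)/w<L,$$
so $Q'^m(G)\le q$. Therefore $w=1$, whence $K(Q,P)\ge\phi(t)$. This proves $\lambda_p\ge\min(\phi,qL)$.

The upper bound in (9) now follows from Lemma 2.1(a). For the lower bound, let $Z+q$ be the $U$-statistic with kernel $1_G$ based on the $y$-coordinates of the sample. By independence of the coordinates,
$$\Pr\big(T_p(\hat H_n)\ge t\big)\ge e^{-n\phi(t)}\Pr(Z\ge0).$$
We have $EZ=0$ and $|Z|\le1$, and the summands of a $U$-statistic with symmetric kernel are nonnegatively correlated. Therefore
$$\Pr(Z\ge0)\ge\tfrac12E|Z|\ge\tfrac12EZ^2\ge\tfrac12\,pq\binom nm^{-1},$$
which gives (9). $\square$

### 3.1 Rates for $U$-quantiles

We can now decide when the continuity hypothesis is automatic.

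**Theorem 3.1** (i) *Let $(m,p)$ be regular. In every model of degree $m$, the map $\lambda_p:\mathbb R\to[0,\infty]$ is continuous, and (1) holds for $T_p$ at every $r$, both for $\hat H_n$ and for $\tilde H_n$.*

(ii) *Let $(m,p)$ be exceptional, and let $D\subset(0,1)$ be countable. There is a model of degree $m$, with $H_P$ having a bounded density, in which $\lambda_p$ is finite on $(0,1)$ and has exactly $D$ as its set of discontinuities there. In this model (1) fails for $T_p$ at every $r\in D$.*

**Proof.** (i) Let $\lambda_p(r)<c<\infty$, and choose $Q$ with $K(Q,P)<c$ and $Q^m(h\ge r)\ge q$. Since $Q\ll P$ and $H_P$ is continuous, $Q^m(h>r)\ge q$. Lemma 2.3 gives $Q'$ with $K(Q',P)<c$ and $Q'^m(h>r)>q$. Hence $Q'^m(h\ge s)>q$ for some $s>r$. Thus $\lambda_p(s)<c$, which with Lemma 2.2(a) proves continuity.

The set $\{H:H[s,\infty)>q\}$ is $\tau$-open, contains $H_{Q'}$, and lies in $\{T_p\ge r+a_n\}$ for large $n$. So the lower limit in (1) is at least $-c$, and hence at least $-\lambda_p(r)$. By Lemma 2.1(a), the upper limit is at most $-\lambda_p(t)$ for every $t<r$. Left continuity finishes the proof, including the case $\lambda_p(r)=\infty$.

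(ii) By Remark 2.1(i), Theorem 2.1, or Theorem 2.2 with $t=p$, there is a $(q,L)$-peak of degree $m$ with $0<L<\infty$. Enumerate $D$ as $d_1,d_2,\ldots$, and apply Lemma 3.1 to
$$\phi(t)=\frac{qL}2\sum_{j:\,d_j<t}2^{-j}+\max(t-1,0).$$
Then $\lambda_p=\phi$ on $(-\infty,1]$, and Lemma 2.2(b) applies at each point of $D$. $\square$

A monotone function has only countably many discontinuities, so no larger sets $D$ are possible. We can also describe the rates themselves.

**Theorem 3.2** *Fix $m$ and $p$, and let the model range over all models of degree $m$.*

(i) *If $(m,p)$ is regular, the rates $\lambda_p$ are exactly the continuous admissible functions.*

(ii) *If $m=2$ and $1/p$ is an integer, the rates $\lambda_p$ are exactly the admissible functions. Each admissible $\phi$ is realized by a model satisfying (9) for all $t$.*

(iii) *If $m\ge4$, $0<L<\infty$, and $\phi$ is admissible, then some model has $\min(\lambda_p,L)=\min(\phi,L)$ and satisfies (9) whenever $\phi(t)<L$. If $m=3$, the same holds for some $L>0$ depending only on $p$.*

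**Proof.** The necessary conditions are Lemma 2.2(a) and Theorem 3.1(i). Parts (ii) and (iii) follow from Lemma 3.1 and the peaks of Section 2. In (ii), the case $\phi(t)=\infty$ of (9) is the upper bound of Lemma 2.1(a).

For (i), take $S=\mathbb R$, $h=\min(x_1,\ldots,x_m)$, and $a=q^{1/m}$. Then $\lambda_p(t)=\kappa(P[t,\infty))$, where
$$\kappa(s)=a\log\frac as+(1-a)\log\frac{1-a}{1-s}\quad(s\le a),\qquad\kappa(s)=0\quad(s\ge a).$$
The restriction of $\kappa$ to $[0,a]$ is a decreasing homeomorphism onto $[0,\infty]$. Given a continuous admissible $\phi$, fix $t_0$ with $\phi(t_0)=0$. Any nonatomic $P$ with $P[t,\infty)=\kappa^{-1}(\phi(t))$ for $t\ge t_0$ gives $\lambda_p=\phi$. $\square$

**Remarks 3.1** (i) Lower tails are covered by replacing $h$ with $-h$. For the lower tail of $\hat H_n^{-1}(p)$ in degree two, the exceptional orders are $p=1-1/k$.

(ii) The truncation in Theorem 3.2(iii) cannot be omitted when $q<m!/m^m$, because $\lambda_p$ then cannot jump from a finite value to $\infty$. Indeed, if $\lambda_p(t)<\infty$, then $P^m(h\ge s)>0$ for some $s>t$. Continuity of $H_P$ makes $P$ nonatomic. By martingale convergence, there are disjoint sets $A_1,\ldots,A_m$ of positive measure on whose product $\{h\ge s\}$ has relative measure at least $qm^m/m!$. The average of the laws $P(\,\cdot\mid A_i)$ shows that $\lambda_p(s)<\infty$. This is the measurable form of Erdős's gap [5]. $\square$

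**Example 3.1** *Spread measures.* Let $h$ be Euclidean distance and $p=1/2$, so that $T_p(\hat H_n)$ is the median interpoint distance.

(i) Let $P$ be uniform on two opposite sides of the unit square. Then $H_P$ is continuous with median $1$, and $\lambda_p(1)=0$. Let $1<t<\sqrt2$ and $\delta=\sqrt{t^2-1}$. The condition $Q^2(h\ge t)\ge1/2$ forces each side to have mass $1/2$. It also forces the supports $A,B\subset[0,1]$ on the two sides to be at distance at least $\delta$. Hence $|A|+|B|\le1-\delta$, while $K(Q,P)\ge-\frac12\log(|A||B|)$. Uniform laws on opposite end intervals of equal length are therefore optimal, and
$$\lambda_p(t)=\log2-\log\big(1-\sqrt{t^2-1}\big).$$
The rate jumps by $\log2$ at the population median.

(ii) At exceptional orders, the $V$-empirical version of (1) can fail even where the rate is continuous. Let $P$ be uniform on $[0,1]$ and $1/2<t<1$. The sample pairs at distance at least $t$ form a bipartite graph, and $T_p(\tilde H_n)\ge t$ means that this graph has at least $n^2/4$ edges. That happens exactly when $n$ is even and the middle spacing is at least $t$. So $\Pr(T_p(\tilde H_n)\ge t)$ equals $(1-t)^n$ for even $n$ and $0$ for odd $n$. The argument in (i) gives $\lambda_p(t)=-\log(1-t)$ on this interval. $\square$

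### 3.2 Rates for $\tau$-continuous functionals

The same classification holds for the simplest $\tau$-continuous functional, the mass of a fixed half-line.

**Corollary 3.1** *Fix $t\in\mathbb R$ and let $T(H)=H[t,\infty)$. Then (1) holds at $r=q$, for all $(S,P)$ and all symmetric kernels of degree $m$, if and only if $(m,p)$ is regular.*

**Proof.** For regular pairs, Lemma 2.3 gives $\lambda_T(q+)=\lambda_T(q)$, and [18, Thm. 3.2] applies. For exceptional pairs, take a $(q,L)$-peak and $h=t-1+1_G$. Then $\lambda_T(q)=0$ and $\lambda_T(q+)\ge L$, so Lemma 2.2(b) applies. $\square$

From degree four on, a single kernel produces a jump for every monotone functional at once. Call $T$ *monotone* if $T(H)\le T(H')$ whenever the df's satisfy $H\ge H'$ everywhere.

**Theorem 3.3** *Let $m\ge4$ and $0<L<\infty$. There is a model of degree $m$ in which $H_P$ is uniform on $[0,1]$ and*
$$H_Q(t)\ge H_P(t)\quad\text{for all }t\text{ and all }Q\text{ with }K(Q,P)\le L. \tag{10}$$
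*In this model, let $T$ be any real-valued, measurable, monotone, $\tau$-continuous functional, and put $r=T(H_P)$. Then $\lambda_T(r)=0$, $\lambda_T(r+)\ge L$, and (1) fails at $r$.*

*For $m\le2$, no model satisfies (10) for any $L>0$.*

**Proof.** With $G_t$ from Theorem 2.2, put
$$h(\mathbf x)=\sup\{t\in\mathbb Q\cap(0,1):\mathbf x\in G_t\},\qquad\sup\emptyset=0.$$
Then $\{h>t\}\subset G_t\subset\{h\ge t\}$ for $0<t<1$. It follows that $H_P$ is uniform and (10) holds. By monotonicity, $T(H_Q)\le r$ whenever $K(Q,P)\le L$. So $\lambda_T(r+)\ge L$, and Lemma 2.2(b) applies.

If $m\le2$, choose $t$ with $H_P(t)=2/3$. Lemma 2.3 with $p=2/3$, $Q=P$, $c=L$, and $G=\{h>t\}$ contradicts (10). $\square$

**Example 3.2** Let the model be that of Theorem 3.3.

(i) *Trimmed $U$-statistics.* For $0<\alpha<1/2$, the functional
$$T(H)=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}H^{-1}(u)\,du$$
of [18, Example 3.1(i)] is weakly continuous and monotone, and $T(H_P)=1/2$. Hence, for every $\alpha$ and every $\epsilon>0$, however small,
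$$\limsup_{n\to\infty}n^{-1}\log\Pr\big(T(\hat H_n)\ge\tfrac12+\epsilon\big)\le-L .$$
The large deviation principle obtained by contraction remains valid. The limit (1), however, needs its continuity hypothesis even for a bounded kernel with uniform df.

(ii) *One-sided weighted Kolmogorov-Smirnov statistics.* Let $\psi$ be bounded, positive, and continuous on $(0,1)$, and let
$$T(H)=\sup_{0<x<1}(x-H(x))\psi(x).$$
This functional is monotone. It is continuous for the uniform distance between df's, and hence $\tau$-continuous. Its rate is therefore at least $L$ at every positive level. By contrast, for $\psi=1$ and nondegenerate families of kernels, Nikitin [14] shows that the rate at a small level $\epsilon$ is of order $\epsilon^2$. $\square$

Degree three is settled for the questions of Theorem 3.1 and Corollary 3.1. We do not know whether $L$ may be taken arbitrarily large for $m=3$ in Theorem 3.2(iii), and Theorem 3.3 leaves that degree open. We expect the following.

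**Conjecture 3.1** *No model of degree three satisfies (10) for any $L>0$.*
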